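\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\pt}{\partial_t}
\newcommand{\Lie}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\HH}{\mathbb H}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\bg}{\mathrm{bg}}
\newcommand{\init}{\mathit{init}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lform}[2]{\left(#1\,\middle|\,#2\right)}

\title[Geodesic Shooting for Sliding Multishapes]{Geodesic Shooting for Sliding Multishapes:\\ a Sharp Threshold for Well-Posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{58D05, 49Q10, 35R25, 35H10}
\keywords{Shape analysis; geodesic shooting; sliding constraints; Kelvin--Helmholtz instability; hypoellipticity.}

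\begin{document}

\begin{abstract}
In the multishape model of diffeomorphic registration, closed hypersurfaces slide along a background, and the shapes and the background have separate deformation metrics. We determine when the geodesic equations of this model can be solved from an initial velocity, for Mat\'ern kernels of Sobolev orders greater than $d/2+1$ in $\R^d$, $d\ge2$, and any smooth template made of disjoint shapes. If the order of every shape differs from that of the background by at least one, each smooth initial velocity generates a unique smooth geodesic, defined for all time. If one of the differences is smaller than one then, outside a meagre set of smooth initial velocities, there is no geodesic of class $C^\ell$ on any time interval, where $\ell$ depends only on the orders. The obstruction is a Kelvin--Helmholtz instability of the interface, which we capture by a hypoelliptic estimate.
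\end{abstract}

\maketitle

\section{Introduction}

Large deformation diffeomorphic metric mapping (LDDMM) compares two shapes through a flow of diffeomorphisms with least kinetic energy. Much of its usefulness comes from the fact that a geodesic is determined by its initial momentum. This reduces registration to an optimization over initial data, known as geodesic shooting \cite{MTY}, and provides linear coordinates for statistics on shapes. For a single flow the underlying Cauchy problem is well understood: it is globally well posed for Sobolev metrics of any order $s>d/2+1$ on $\R^d$ \cite{BEK,BV}.

A single smooth flow cannot describe organs that slide against their surroundings. Piecewise diffeomorphic models were introduced for this purpose in \cite{Risser}, and non-differentiable kernels in \cite{BLYS}. Euler--Arnold equations for discontinuous registration were recently derived in \cite{BXYS}, following the groupoid description of vortex sheets in \cite{IK}. We consider the model of Arguill\`ere, Tr\'elat, Trouv\'e and Younes \cite{ATTY}, in which every shape has its own flow and is constrained to slide along a background that is carried by one more flow. These authors observe that the continuous constraints escape their general theory \cite{ATTY0}, which applies after discretization. They suggest shooting as an alternative to their augmented Lagrangian algorithm, and warn that computing the multiplier may be ill posed in large dimension. We know of no published well-posedness or ill-posedness theorem for the continuous sliding equations.

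This paper settles the question for Mat\'ern kernels, which are the reproducing kernels of Sobolev spaces. Let $s_1,\dots,s_{n-1}$ be the orders assigned to the shapes and $s_n$ the order of the background, all greater than $d/2+1$. Let the template consist of disjoint smooth closed hypersurfaces. We prove in Theorem \ref{th:main} that shooting from smooth data is well posed if and only if
\[
|s_k-s_n|\ge 1\qquad\text{for all }k<n .
\]
Under this condition, geodesics are smooth and global, whatever the size of the data. When it fails, a Baire-generic smooth initial velocity generates no geodesic of class $C^\ell$, with $\ell\ge3\max_ks_k+3$, even for a short time. The criterion does not depend on the dimension, on the template, or on the widths and weights of the kernels. In particular, the natural choice of one Mat\'ern kernel used at several scales is on the wrong side of the threshold.

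The closest earlier results concern vortex sheets in ideal fluids, whose Cauchy problem is ill posed \cite{Ebin}. Lebeau \cite{Lebeau} and Wu \cite{Wu} showed that planar vortex sheets satisfy an elliptic equation in space-time, so that the existence of a solution imposes regularity on it. We borrow this idea. Ellipticity is however lost for surfaces in $\R^3$ (see \cite{BT}), and in our problem it is also lost when the two orders are different. We replace it by a bracket condition in the spirit of H\"ormander \cite{Hor}, exploit this condition by Kohn's commutator method \cite{Kohn}, and prove that it holds for generic data. The positive half of the theorem uses the smoothness theorem of Bauer, Escher and Kolev \cite{BEK} and the equivariance argument of Ebin and Marsden \cite{EM,Bru}.

\medskip

Section \ref{sec:single} collects the facts that we need about a single shape. Section \ref{sec:multi} derives the sliding equations and states the theorem. Global solutions are constructed in Section \ref{sec:global}. Section \ref{sec:reg} proves the regularity estimate for a sliding interface, from which Section \ref{sec:generic} deduces generic non-existence.

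\section{Deformations of a Single Shape}\label{sec:single}

\subsection{Notation}
Throughout, $d\ge2$ and $m=d-1$. The parameter space $M$ is a closed smooth manifold of dimension $m$, possibly disconnected; in local arguments it is $\R^m$. A shape is an embedding $q:M\to\R^d$. Velocities are maps $v:M\to\R^d$, momenta are $\R^d$-valued densities $p$, and $\lform pv$ is their pairing. The Lie derivative $\Lie_w$ along a vector field $w$ on $M$ acts on $\R^d$-valued objects componentwise.

We write $\|\cdot\|_b$ for the $H^b$ norm. Recall that multiplication by $H^c$, $c>m/2$, preserves $H^b$ for $|b|\le c$. If a tensor density $\mu$ solves $(\pt+\Lie_w)\mu=F$, then
\begin{equation}\label{eq:transport}
\|\mu(t)\|_b\le Ce^{C\int_0^t\|w\|_c}\Big(\|\mu(0)\|_b+\int_0^t\|F\|_b\Big),\qquad c>\frac m2+1,\quad |b|\le c-1 .
\end{equation}
Indeed, for scalar transport this is classical when $b=0$ or $b=c$ \cite[Chapter 3]{BCD}. Intermediate indices follow by interpolation, the zeroth-order terms are covered by the product rule, and negative indices follow by duality.

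A \emph{Mat\'ern kernel of order $s$} is a function $G$ on $\R^d$ with
\[
\widehat G(\zeta)=c\,(1+\tau^2|\zeta|^2)^{-s},\qquad c,\tau>0,\quad s>d/2+1 .
\]
It is of class $C^2$, and smooth away from the origin. The space $V$ with reproducing kernel $G(\cdot-\cdot)\mathrm{Id}$ is $H^s(\R^d,\R^d)$. We always put $\sigma=s-1/2$, so that $\sigma>m/2+1$. An integrable momentum $p$ on a shape $q$ generates the vector field $u=\int_MG(\cdot-q)\,p$, and we define
\[
K_qp=u\circ q,\qquad \Gamma(q,p)=(du\circ q)^Tp .
\]
Then $\|u\|_V^2=\lform p{K_qp}$, and $u$ has least norm among the fields that agree with it on $q(M)$. Since $G$ is even,
\begin{equation}\label{eq:Gamma}
\lform{\Gamma(q,p)}{\delta q}=\tfrac12\lform p{dK_q[\delta q]\,p}.
\end{equation}

\subsection{Dependence on the Shape}
Let $\cD^s$ be the group of diffeomorphisms of $\R^d$ in $\mathrm{id}+H^s$. For $\varphi\in\cD^s$, the operator $R_\varphi u=u\circ\varphi$ is an automorphism of $H^s$ \cite{IKT}. We use two published results, valid for $s>d/2+1$.
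\begin{itemize}
\item[(A)] If $A$ is a Fourier multiplier with symbol in the class $S^s$, then $\varphi\mapsto A_\varphi=R_\varphi AR_\varphi^{-1}$ is smooth from $\cD^s$ to $L(H^s,L^2)$ \cite[Theorem 4.9]{BEK}.
\item[(B)] The flow of a field in $L^1(0,T;H^s)$ belongs to $C([0,T];\cD^s)$ \cite[Theorem 4.4]{BV}.
\end{itemize}
If $M$ is closed, let $\cO$ be the set of $H^\sigma$ embeddings. If $M=\R^m$, let $\iota(y)=(y,0)$ and $\cO=\cD^s\circ\iota\subset\iota+H^\sigma$. The latter set contains the graph of every compactly supported $h\in C^j$ with $j\ge s$: take $\varphi(y,y_d)=(y,y_d+h(y)\psi(y_d))$, with a cutoff $\psi$ such that $\psi(0)=1$ and $|h\psi'|<1$.

\begin{lemma}\label{lem:K}
The set $\cO$ is open, and $K_q:H^{-\sigma}\to H^\sigma$ is symmetric, coercive and smooth in $q\in\cO$. Consequently \eqref{eq:Gamma} extends $\Gamma$ to a smooth map $\cO\times H^{-\sigma}\to H^{-\sigma}$.
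\end{lemma}

\begin{proof}
Let $\xi_qu=u\circ q$, so that $K_q=\xi_qG\xi_q^*$, with $G$ acting by convolution. For a smooth embedding $\iota$ (the standard one if $M=\R^m$), the trace $\xi_\iota:H^s\to H^\sigma$ has a bounded right inverse $P$. If $q=\varphi\circ\iota$ with $\varphi\in\cD^s$, then $\xi_q=\xi_\iota R_\varphi$ is bounded and onto, so $K_q$ is bounded and coercive. If $A$ has symbol $\widehat G^{-1/2}$, then
\[
K_q=\xi_\iota\,A_\varphi^{-1}\,(\det d\varphi)^{-1}\,(A_\varphi^{-1})^*\,\xi_\iota^* ,
\]
which is smooth in $\varphi$ by (A). Every $q'$ near $q$ equals $(\varphi+P(q'-q))\circ\iota$. This gives openness and smoothness.

It remains to write an $H^\sigma$ embedding $q$ of a closed manifold as $\varphi\circ\iota$. Extend $q$ to an $H^s$ map $\bar q$ on $M\times\R$ whose normal derivative along $M\times\{0\}$ is a smooth field transversal to $q$. On a collar, $\bar q$ is a diffeomorphism with a locally $H^s$ inverse. Choose a smooth $\iota$ close to $q$, and extend $\iota-q$ to a small $e\in H^s$ supported in a fixed smaller collar. Then $\mathrm{id}+e\circ\bar q^{-1}$ belongs to $\cD^s$ and sends $q$ to $\iota$.
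\end{proof}

\subsection{Equivariant Maps}
Let $E^0$ and $F^0$ be finite products of Sobolev spaces of tensor densities on the components of $M$. We denote by $E^r$ and $F^r$ the spaces obtained by adding $r$ to all indices. A map $\cF$ from an open set $\mathcal U\subset E^0$ to $F^0$ is \emph{equivariant} if it commutes with pull-back by the flows of smooth vector fields, or by translations when $M=\R^m$. The maps $K_qp$, $K_q^{-1}v$ and $\Gamma(q,p)$ are equivariant (on $\R^m$ the variable is $q-\iota$). The next lemma is the argument of \cite{EM,Bru}.

\begin{lemma}\label{lem:equiv}
A smooth equivariant map is smooth from $\mathcal U\cap E^r$ to $F^r$ for every real $r\ge1$. The shift $r\ge1$ may depend on the component of $M$. For $f\in\mathcal U\cap E^l$,
\begin{equation}\label{eq:faa}
\Lie_{X_1}\cdots\Lie_{X_l}\cF(f)=\sum_\Pi d^{|\Pi|}\cF(f)\big((\Lie_Bf)_{B\in\Pi}\big),
\end{equation}
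where $\Pi$ runs over the partitions of $\{1,\dots,l\}$ and $\Lie_B$ is the ordered product of the $\Lie_{X_j}$, $j\in B$.
\end{lemma}

\begin{proof}
Differentiating the equivariance relation gives $\Lie_X\cF(f)=d\cF(f)\Lie_Xf$ on $E^1$. The derivatives of $\cF$ are again equivariant, and \eqref{eq:faa} follows by induction. Taking the $X_j$ in a finite spanning family proves the claim for integer $r$.

Let $r=l+\theta$ with $0<\theta<1$. In \eqref{eq:faa}, the terms with $|\Pi|\ge2$ are smooth with values in $F^1$. The remaining term is smooth with values in $F^\theta$, because $d\cF$ is smooth from $\mathcal U\cap E^1$ to $L(E^0,F^0)\cap L(E^1,F^1)\subset L(E^\theta,F^\theta)$. For unequal shifts, apply this argument to one component at a time, with vector fields supported there.
\end{proof}

In particular, $K_q$ is an isomorphism between smooth momenta and smooth velocities when $M$ is closed and $q$ is smooth.

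On $\R^m$ we also need a linearization formula of the kind introduced by Bony \cite{Bony}. Let $\Delta$ be the Littlewood--Paley block at a dyadic frequency $\kappa\ge1$.

\begin{lemma}\label{lem:para}
Let $M=\R^m$, let $\cF$ be smooth and equivariant, and let $\mathcal C\subset\mathcal U\cap E^3$ be compact in $E^3$. For $r\ge3$ there is a constant $C$ such that, for $f\in\mathcal C\cap E^r$,
\[
\|\cF(f)\|_{F^r}+\kappa^{r+1}\|\Delta\cF(f)-d\cF(f)\Delta f\|_{F^0}\le C(1+\|f\|_{E^r}).
\]
\end{lemma}

\begin{proof}
Write $r=l+\theta$ with $0\le\theta<1$, and $B=d\cF(f)$. For a multi-index $I$ of length $l$, \eqref{eq:faa} gives $\partial^I\cF(f)=B\partial^If+T_I$. Here $T_I$ is a sum of terms $d^j\cF(f)(\partial^{I_1}f,\dots,\partial^{I_j}f)$ with $j\ge2$ and $|I_1|\ge\dots\ge|I_j|\ge1$. Interpolating in the first argument between the levels $1$ and $2$, we bound the $F^{1+\theta}$ norm of such a term by
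\[
C\|f\|_{E^{|I_1|+1+\theta}}\prod_{a\ge2}\|f\|_{E^{|I_a|+2}} .
\]
The amounts by which these indices exceed $3$ add up to at most $r-3$. Interpolation between $E^3$ and $E^r$ thus gives $\|T_I\|_{F^{1+\theta}}\le C(1+\|f\|_{E^r})$, and the first estimate follows.

Conjugating $B$ by a translation amounts to translating $f$. Hence the commutator of $B$ with translation by $y$ is $O(|y|)$ at the levels $0$ and $1$. If $Q$ has symbol $\psi(\zeta/\kappa)$ with $\psi\in C_c^\infty(\R^m\setminus0)$, it follows that $[Q,B]=O(\kappa^{-1})$ at all levels in $[0,1]$. We can write $\Delta=\kappa^{-l}\sum_{|I|=l}Q_I\partial^I$ with such operators $Q_I$. Then
\[
e:=\Delta\cF(f)-B\Delta f=\kappa^{-l}\sum_I\big(Q_IT_I+[Q_I,B]\partial^If\big)
\]
satisfies $\|e\|_{F^\theta}\le C\kappa^{-l-1}(1+\|f\|_{E^r})$. Choose $Q$ with $Q\Delta=\Delta$. Then $e=Qe+[Q,B]\Delta f$, and both terms are bounded in $F^0$ by $C\kappa^{-r-1}(1+\|f\|_{E^r})$.
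\end{proof}

\section{Sliding Multishapes}\label{sec:multi}

\subsection{Geodesic Equations}
Let $M$ be the disjoint union of closed connected manifolds $M_1,\dots,M_{n-1}$, and let the template $q_\init:M\to\R^d$ be a smooth embedding. The $k$-th shape has a Mat\'ern kernel $G_k$ of order $s_k$, and the background has a Mat\'ern kernel $G_n$ of order $s_n$. Let $K^\sh,\Gamma^\sh$ be built from $G_k$ on each $M_k$ separately, and let $K^\bg,\Gamma^\bg$ be built from $G_n$ on the whole of $M$. We denote by $N=N_q$ the outward unit normal.

As in \cite{ATTY}, a sliding path consists of embeddings $x(t)$ for the shapes and $z(t)$ for the boundary of the background, with $z=x\circ g$ for some diffeomorphisms $g(t)$ of $M$, and $x(0)=z(0)=q_\init$. Its energy is the least value of $\frac12\sum_k\int\|u_k\|_{V_k}^2dt$ over the vector fields that generate it. For a smooth path, write $\pt x=K_x^\sh\alpha$ and $\pt z=K_z^\bg\beta$. The energy is then $\frac12\int[\lform\alpha{\pt x}+\lform\beta{\pt z}]\,dt$. By \eqref{eq:Gamma}, its first variation with fixed endpoints is
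\[
-\int\Big[\lform{\pt\alpha+\Gamma^\sh(x,\alpha)}{\delta x}+\lform{\pt\beta+\Gamma^\bg(z,\beta)}{\delta z}\Big]dt .
\]
The admissible variations are $\delta z=(\delta x+dx\,Y)\circ g$, where $\delta x$ and the vector field $Y$ are arbitrary. The critical paths are therefore the solutions of
\begin{equation}\label{eq:geo}
\begin{dcases}
\pt x=K^\sh_x\alpha,\qquad \pt\alpha+\Gamma^\sh(x,\alpha)=\pi N_x,\\
\pt z=K^\bg_z\beta,\qquad \pt\beta+\Gamma^\bg(z,\beta)=-g^*(\pi N_x),\\
z=x\circ g .
\end{dcases}
\end{equation}
The multiplier $\pi$ is a scalar density, the contact pressure. A \emph{sliding geodesic of class $C^\ell$} is a sliding path that solves \eqref{eq:geo} with $x,z,\alpha,\beta$ of class $C^\ell$ jointly in time and space. Its kinetic energy $\frac12\sum_k\|u_k\|_{V_k}^2$ is constant, since the derivative of this quantity is $\lform{\pi N_x}{\pt x-\pt z\circ g^{-1}}=0$.

\subsection{Main Result}
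Let $\cV$ be the Fr\'echet space of smooth initial velocities, that is, of pairs $(\pt x(0),\pt z(0))$ in $C^\infty(M,\R^d)^2$ with equal normal components. Prescribing such a pair is equivalent to prescribing the corresponding smooth momenta $(\alpha(0),\beta(0))$.

\begin{theorem}\label{th:main}
Let $d\ge2$, let $G_1,\dots,G_n$ be Mat\'ern kernels of orders $s_k>d/2+1$, and let $q_\init$ be a smooth embedding of $M$. Fix an integer $\ell\ge3\max_ks_k+3$.
\begin{itemize}
\item[(a)] Assume that $|s_k-s_n|\ge1$ for every $k<n$. Then each element of $\cV$ is the initial velocity of a smooth sliding geodesic defined for all $t\in\R$. This geodesic is unique in the class $C^\ell$, and it depends continuously on its initial velocity in the $C^\infty$ topology, locally uniformly in time.
\item[(b)] Assume that $|s_k-s_n|<1$ for some $k<n$. Then the elements of $\cV$ that are initial velocities of a $C^\ell$ sliding geodesic, on some interval $[0,T]$ with $T>0$, form a meagre subset of $\cV$.
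\end{itemize}
\end{theorem}

\subsection{Motivating Example}
The following computation is heuristic and is not used in the proofs. Consider a flat interface whose two sides, of orders $s_\pm$, move with constant tangential velocities $w_\pm$. A normal displacement with frequency $\zeta$ has inertia $\varrho_\pm\approx|\zeta|^{2s_\pm-1}$ on each side. Keeping the leading terms, a mode $e^{\lambda t+\mathrm i\zeta\cdot y}$ must satisfy $\sum_\pm\varrho_\pm(\lambda+\mathrm iw_\pm\cdot\zeta)^2=0$, so that
\[
|\mathrm{Re}\,\lambda|=\frac{\sqrt{\varrho_+\varrho_-}}{\varrho_++\varrho_-}\,|(w_+-w_-)\cdot\zeta| .
\]
This is the Kelvin--Helmholtz growth rate, with densities that depend on the frequency. In the direction of the slip it has size $|\zeta|^{1-|s_+-s_-|}$, which is bounded exactly when $|s_+-s_-|\ge1$.

\subsection{Common Parametrizations}
On each component of the interface, label the two sides $+$ and $-$, in an order to be chosen later. Let $q(t)$ be any parametrization of the interface. For $i\in\{+,-\}$, let $u_i$ be the vector field of side $i$, and let $p_i$ be its momentum pulled back to this parametrization. Put
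\[
v_i=u_i\circ q,\qquad\Gamma_i=(du_i\circ q)^Tp_i,\qquad\mu_i=dq^Tp_i .
\]
The particles of side $i$ move in the parameter space along a vector field $w_i$. Up to a pull-back and a sign change of $\pi$, system \eqref{eq:geo} becomes
\begin{equation}\label{eq:cov}
v_\pm=\pt q+dq\,w_\pm,\qquad(\pt+\Lie_{w_\pm})p_\pm+\Gamma_\pm=\pm\pi N .
\end{equation}
The first equation and the Leibniz rule give $(\pt+\Lie_{w_i})\mu_i=dq^T\big((\pt+\Lie_{w_i})p_i+\Gamma_i\big)$. The momentum equations in \eqref{eq:cov} therefore imply
\begin{align}
&(\pt+\Lie_{w_i})\mu_i=0,\label{eq:kelvin}\\
&\sum_i\big((\pt+\Lie_{w_i})p_i+\Gamma_i\big)=0.\label{eq:total}
\end{align}
Conversely, they follow from \eqref{eq:total} together with \eqref{eq:kelvin} for one of the two sides.

We allow Sobolev indices to depend on the component, and put $\rho=\min(\sigma_k,\sigma_n)$ on $M_k$. The constraint is resolved by inverting
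\[
J_q\lambda=N\cdot(K_q^\sh+K_q^\bg)(\lambda N).
\]
Assume that $q\in H^b$ with $b\ge\max(\sigma_k,\sigma_n,\rho+1)$ on $M_k$. Then $N\in H^\rho$, and Lemma \ref{lem:K} gives $\lform\lambda{J_q\lambda}\ge c\|\lambda N\|_{-\rho}^2\ge c'\|\lambda\|_{-\rho}^2$. Hence $J_q:H^{-\rho}\to H^\rho$ is an isomorphism, which depends smoothly and equivariantly on $q$. For smooth $q$, Lemma \ref{lem:equiv} shows that it is an isomorphism $H^{r-\rho}\to H^{r+\rho}$ for all $r\ge1$.

\section{Global Solutions}\label{sec:global}

We prove part (a) of Theorem \ref{th:main}. On each $M_k$, let $+$ be the side with the larger order. Thus $\sigma_-=\rho$ and $\sigma_+\ge\rho+1$.

\subsection{Reduced Problem}
We parametrize the interface by the particles of side $+$, so that $w_+=0$, and we write $w=w_-$. The unknown is
\[
f=(q,p,\mu)\in E^0=H^{\sigma_+}\times H^{-\sigma_+}\times H^{-\rho},\qquad p=p_++p_-,\quad\mu=\mu_- .
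\]
All other quantities are functions of $f$. Indeed, one pair with the prescribed $p$ and $\mu$ is $p_-=dq\,(dq^Tdq)^{-1}\mu$, $p_+=p-p_-$. The other pairs in $H^{-\sigma_+}\times H^{-\rho}$ are obtained by transferring a momentum $\lambda N$, with $\lambda\in H^{-\rho}$, from the background to the shapes. The constraint $N\cdot(v_+-v_-)=0$ prescribes $J_q\lambda\in H^\rho$, and so determines $\lambda$. Since $dq\in H^{\sigma_+-1}\subset H^\rho$, we obtain smooth equivariant maps from $f$ to
\[
p_i\in H^{-\sigma_i},\qquad \Gamma_i\in H^{-\sigma_i},\qquad v_i\in H^{\sigma_i},\qquad w=(dq^Tdq)^{-1}dq^T(v_--v_+)\in H^\rho .
\]
Denote the last one by $\cW$. For classical solutions, \eqref{eq:geo} is equivalent to
\begin{equation}\label{eq:red}
\pt(q,p)=\cF(f):=\big(v_+,\,-\Gamma_+-\Gamma_--\Lie_wp_-\big),\qquad\pt\mu+\Lie_{\cW(f)}\mu=0 ;
\end{equation}
the particles of side $-$ are recovered from the flow of $w$. Moreover,
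\[
\Lie_wp_-=\mathrm{div}(p_-\otimes w)\in H^{-\rho-1}\subset H^{-\sigma_+}.
\]
The gap between the orders thus ensures that $\cF$ loses no derivative: it is smooth and equivariant from $E^0$ to $F^0=H^{\sigma_+}\times H^{-\sigma_+}$.

Both $\cF$ and $\cW$ are polynomials in $(p,\mu)$ whose coefficients are smooth in $q$. Any finite number of their derivatives are therefore bounded when $(p,\mu)$ is bounded and $q$ is close enough to a given compact set of $H^{\sigma_+}$ embeddings. For such $q$ and every integer $j\ge1$, \eqref{eq:faa} shows that $\cF$ and $\cW$ are Lipschitz at level $j$ on bounded subsets of $E^j$, and that
\begin{equation}\label{eq:tame}
\|\cF(f)\|_{F^j}+\|\cW(f)\|_{\rho+j}\le C\big(\|f\|_{E^{j-1}}\big)\,(1+\|f\|_{E^j}).
\end{equation}

\subsection{Local Existence}
Fix an integer $l>\max\sigma_++m/2+3$ and initial data in $E^l$. Consider the paths $f\in C([0,T];E^{l-1})$ that are bounded by a large constant in $E^l$ and along which $q$ stays in a small closed $H^{\sigma_+}$ ball around $q(0)$. To such a path associate the new path obtained by integrating $\cF(f)$ in time and by transporting $\mu(0)$ along $\cW(f)$.

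By \eqref{eq:transport} and \eqref{eq:tame}, this map preserves our set of paths for small $T$. The difference of two transported momenta has a source $\Lie_{\delta w}\mu$, and
\[
\|\Lie_{\delta w}\mu\|_{l-1-\rho}\le C\|\delta w\|_{l-\rho}\|\mu\|_{l-\rho}\le C'\|\delta f\|_{E^{l-1}}.
\]
The map is thus a contraction in $C([0,T];E^{l-1})$ for small $T$. We obtain a unique local solution, which is classical and depends on the data in a Lipschitz way in $E^{l-1}$. The time $T$ is uniform when $f(0)$ is bounded in $E^l$ and $q(0)$ is near a compact set of embeddings. For the least admissible $l$, every $C^\ell$ geodesic is a continuous path in $E^l$. This proves uniqueness in (a).

\subsection{A Priori Bounds}
Consider an $E^l$ solution on a bounded interval $[0,T^*)$. By conservation of energy, each $u_k$ is bounded in $H^{s_k}$. By (B), its flow $\varphi_k$ extends continuously to $[0,T^*]$ with values in $\cD^{s_k}$. On $M_k$, the map $q$ is $q_\init$ followed by the flow of side $+$. It therefore extends continuously to $T^*$ in $H^{\sigma_+}$ and remains an embedding of $M_k$. The sets $q(M_k)=\varphi_n(q_\init(M_k))$ remain disjoint. So $q$ stays in a compact set of embeddings of $M$. Coercivity now bounds $p_i$ in $H^{-\sigma_i}$, and hence $f$ in $E^0$.

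Assume that $f$ is bounded in $E^{j-1}$, with $1\le j\le l$. Then $w$ is bounded in $H^{\rho+j-1}$. Since $j\ge1$ and $\rho\ge1$, we have $|j-\rho|\le\rho+j-2$, so \eqref{eq:transport} bounds $\mu$ in $H^{j-\rho}$. Estimate \eqref{eq:tame} and Gronwall's lemma then bound $f$ in $E^j$. By induction, $f$ is bounded in $E^l$, and the solution extends beyond $T^*$. The equations are reversible and $l$ can be arbitrarily large, so smooth data have global smooth solutions.

Finally, let a sequence of data converge in $C^\infty$. On a short interval the solutions converge in $E^{l-1}$. The bounds just proved are then uniform along the sequence in every $E^j$, and interpolation gives convergence in $C^\infty$. The length of the interval is uniform along any compact piece of the limit solution, so the argument can be iterated. This proves (a).\qed

\section{Regularity of a Sliding Interface}\label{sec:reg}

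For the proof of (b), fix $k$ such that $\gamma=|s_k-s_n|<1$. The label $+$ now refers to the shapes, on all components, if $s_k\ge s_n$, and to the background otherwise. In this section, $s_\pm$ and $\sigma_\pm$ denote the values on $M_k$, so that $\sigma_+-\sigma_-=\gamma$.

The material derivatives $D_i=\pt+w_i$ are vector fields on the space-time interface, and they do not depend on the parametrization. Define
\[
W_0=D_--D_+,\qquad W_{j+1}=[D_+,W_j].
\]
These fields are tangent to the time slices, and $W_0$ is the slip velocity. For $y_0\in M_k$, the \emph{twist} $\Theta(y_0)$ is the determinant of $W_0,\dots,W_{m-1}$ at $(0,y_0)$ in a fixed basis of $T_{y_0}M$. For plane curves it is simply the slip.

\begin{proposition}\label{prop:reg}
Consider a family of sliding geodesics on $[0,T]$ that start from $q_\init$ and are bounded in $C^{\ell-1}$. Assume that the tangential momenta $\mu_\pm(0)$ are bounded in $C^\infty$ and that $|\Theta(y_0)|$ is bounded away from zero. Then the total momenta $\alpha(0)+\beta(0)$ are bounded in $C^\infty$ on a neighborhood of $y_0$.
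\end{proposition}

The proof occupies the rest of this section. All bounds are uniform over the family.

\subsection{Local Coordinates}
Choose Euclidean coordinates in which $q_\init(y_0)=0$ and the tangent plane is horizontal. In a fixed cylinder and for a fixed short time, the interface is a graph $q(t,y)=(y,h(t,y))$. The functions $h$ are bounded in $C^{\ell-1}$, and $v_i,w_i,p_i$ are bounded in $C^{\ell-2}$. The function $h_0=h(0,\cdot)$ is smooth and is the same for the whole family. Let $\nu=(-\nabla h,1)$, and let $a_i$ be the vertical component of $p_i$. Then $w_i$ is the horizontal part of $v_i$, and
\begin{equation}\label{eq:graph}
\pt h=\nu\cdot v_i,\qquad p_i=(\mu_i,0)+a_i\nu .
\end{equation}

We work in a cone $\Omega=\{t\ge0,\ |y|+ct<R\}$ with $c>\sup|w_\pm|$. We take $R$ so small that $W_0,\dots,W_{m-1}$ are uniformly independent on $\Omega$. Cutoffs in $C_c^\infty(\Omega)$ need not vanish at $t=0$. We write $f\in\cH^b$ if $\chi f$ is bounded in $L^2_tH^b_y$ for every such cutoff $\chi$. We write $F=O(\kappa^{-b})$ if $\kappa^bF$ is bounded in $L^2$ on every compact subset of $\Omega$.

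On such a subset, $\Delta f$ stands for $\Delta(\chi f)$, where $\chi=1$ nearby. For bounded $f$, another choice of $\chi$ changes the result by $O(\kappa^{-\infty})$. We use the following standard consequences of Bernstein's inequality and Bony's decomposition \cite[Chapter 2]{BCD}.
\begin{itemize}
\item[(i)] If $f\in\cH^b$, then $\nabla^j\Delta f=O(\kappa^{j-b})$.
\item[(ii)] If $f\in\cH^{b-1}$ and $\Delta f=O(\kappa^{-b})$, then $f\in\cH^{b'}$ for all $b'<b$.
\item[(iii)] If $f,f'\in\cH^b$, with $b>0$, are bounded in $L^\infty_tC^1_y$, then $ff'\in\cH^b$ and $\Delta(ff')=f\Delta f'+f'\Delta f+O(\kappa^{-b-1})$.
\end{itemize}

Consider the statement
\begin{equation}\tag{$I_r$}
h\in\cH^{\sigma_++r},\qquad p_i\in\cH^{r-\sigma_i}\quad(i=\pm).
\end{equation}
It holds for $r=\sigma_++3$ by our choice of $\ell$. We show that, for $r\ge\sigma_++3$, $(I_r)$ implies $(I_{r+\eps/5})$, where
\[
\eps=\tfrac12\,4^{1-m}(1-\gamma)>0 .
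\]

\subsection{Velocities and Tangential Momenta}
Assume $(I_r)$. Given a compact set $\Omega'\subset\Omega$, choose cutoffs with $\chi_1=1$ near $\Omega'$ and $\chi_2=1$ near the support of $\chi_1$. Put $\tilde h=\chi_2h$, $\tilde q=(y,\tilde h)$ and $\tilde p_i=\chi_1p_i$. On $\Omega'$,
\begin{equation}\label{eq:loc}
v_i=K_{\tilde q}\,\tilde p_i+U_i\circ q,\qquad\Gamma_i=\Gamma(\tilde q,\tilde p_i)+(dU_i\circ q)^Tp_i .
\end{equation}
Here $K$ and $\Gamma$ are built on $\R^m$ from the kernel of side $i$, and $U_i$ is the field generated by the rest of the momentum of that side. The rest has bounded mass and lies at a positive distance from the points under consideration. All space derivatives of $U_i$ are therefore bounded near these points. By Moser's estimates, $U_i\circ q$ and $dU_i\circ q$ have there the same Sobolev regularity as $h$.

The pairs $(\tilde h(t),\tilde p_i(t))$ stay in a compact subset of $H^{\sigma_i+3}\times H^{3-\sigma_i}$ on which Lemma \ref{lem:K} applies. Lemma \ref{lem:para}, used at each time, gives the first two assertions in
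\begin{equation}\label{eq:vmu}
v_i\in\cH^{\sigma_i+r},\qquad\Gamma_i\in\cH^{r-\sigma_i},\qquad\mu_i\in\cH^{\sigma_i+r-1}.
\end{equation}
For the third one, take for $\Omega'$ a smaller closed cone with the same slope. The backward characteristics of $w_i$ stay in $\Omega'$. By \eqref{eq:kelvin}, $\mu_i$ agrees there with the transport of $\chi_1\mu_i(0)$ along $\chi_1w_i$, to which \eqref{eq:transport} applies.

Next, apply $\Delta$ to the first equation in \eqref{eq:graph} and use (iii). If $h\in\cH^{\sigma_++r+e}$ for some $e\in[0,1]$, we find
\begin{equation}\label{eq:Dh}
D_i\Delta h=\nu\cdot\Delta v_i+O(\kappa^{-\sigma_i-r-e}).
\end{equation}

\subsection{Smoothing of the Interface}
Let $\chi\in C_c^\infty(\Omega)$ and $\eta=\chi\Delta(h-h_0)$. This function has compact support in $\Omega$ and vanishes at $t=0$. In this subsection, norms and inner products are those of $L^2(\Omega)$, and $\Lambda=\kappa^{-\sigma_+-r}$. By (i), \eqref{eq:vmu} and \eqref{eq:Dh} with $e=0$,
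\[
\|\nabla^j\eta\|\lesssim\kappa^j\Lambda,\qquad\|D_+\eta\|\lesssim\Lambda,\qquad\|W_0\eta\|\lesssim\kappa^\gamma\Lambda .
\]
Because $\gamma<1$, the last bound improves on the trivial one. We pass this improvement on to the brackets, following Kohn \cite{Kohn}.

Let $j\le m-2$, and suppose that $\|W_j\eta\|\lesssim\kappa^{1-\delta}\Lambda$ with $0<\delta\le1$. The fields $W_0,\dots,W_m$ are bounded in $C^2$. We have
\[
\|W_{j+1}\eta\|^2=\langle D_+W_j\eta,W_{j+1}\eta\rangle-\langle W_jD_+\eta,W_{j+1}\eta\rangle .
\]
In the first term, integrate $D_+$ by parts, write $D_+W_{j+1}=W_{j+1}D_++W_{j+2}$, and integrate $W_{j+1}$ by parts. There is no boundary term, since $W_j\eta$ vanishes at $t=0$. In the second term, integrate $W_j$ by parts and commute it with $W_{j+1}$. This gives
\[
\|W_{j+1}\eta\|^2\le2\langle W_{j+1}W_j\eta,D_+\eta\rangle+C\kappa\Lambda\big(\|W_j\eta\|+\Lambda\big).
\]
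By interpolation, $\|\nabla W_j\eta\|\lesssim\|W_j\eta\|^{1/2}\|\nabla^2W_j\eta\|^{1/2}\lesssim\kappa^{2-\delta/2}\Lambda$. Hence $\|W_{j+1}\eta\|\lesssim\kappa^{1-\delta/4}\Lambda$.

Starting from $\delta=1-\gamma$, we obtain $\|W_j\eta\|\lesssim\kappa^{1-2\eps}\Lambda$ for all $j\le m-1$. These fields span the space directions, so $\|\nabla\eta\|\lesssim\kappa^{1-2\eps}\Lambda$. By (ii), applied to $\nabla h$,
\begin{equation}\label{eq:gain}
h\in\cH^{\sigma_++r+\eps}.
\end{equation}

\subsection{Smoothing of the Momenta}
The vertical component of \eqref{eq:total} reads $\sum_i(D_ia_i+a_i\,\mathrm{div}\,w_i+\Gamma_i^d)=0$. Apply $\Delta$, and use \eqref{eq:vmu} and (iii) for the products $w_i\cdot\nabla a_i$:
\[
\sum_i\big(\pt\Delta a_i+\mathrm{div}(w_i\Delta a_i)\big)=O(\kappa^{\sigma_+-r}).
\]
Multiply by $\chi^2\Delta(h-h_0)$, which vanishes at $t=0$ and is $O(\kappa^{-\sigma_+-r-\eps})$ by \eqref{eq:gain}. Integrating by parts and using \eqref{eq:Dh} with $e=\eps$, we get
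\[
\Big|\sum_i\iint\chi^2\,\Delta a_i\;\nu\cdot\Delta v_i\Big|\lesssim\kappa^{-2r-\eps}.
\]
Since $\sigma_\pm>1$, it follows from \eqref{eq:graph}, \eqref{eq:vmu} and (iii) that $\Delta p_i=\nu\,\Delta a_i+O(\kappa^{\sigma_i-r-1})$. Therefore
\begin{equation}\label{eq:virial}
\Big|\sum_i\iint\chi^2\,\Delta p_i\cdot\Delta v_i\Big|\lesssim\kappa^{-2r-\eps}.
\end{equation}

We now check that both terms of this sum are positive at leading order, so that they cannot cancel. Use \eqref{eq:loc}, with $\Omega'$ a neighborhood of the support of $\chi$. By \eqref{eq:gain}, the contribution of $U_i\circ q$ to \eqref{eq:virial} is at most $C\kappa^{-2r-\eps}$. By Lemma \ref{lem:para} and \eqref{eq:gain},
\[
\|\Delta(K_{\tilde q}\tilde p_i)-K_{\tilde q}\Delta\tilde p_i\|_{L^2H^{\sigma_i}}\lesssim\|\Delta\tilde h\|_{L^2H^{\sigma_i}}+\kappa^{-r-1}\lesssim\kappa^{-r-\eps},
\]
while $\|\chi^2\Delta\tilde p_i\|_{L^2H^{-\sigma_i}}\lesssim\kappa^{-r}$. Next, regard $\chi(t,\cdot)$ as a function on $\R^d$ that does not depend on the last coordinate. Then $[\chi,K_{\tilde q}]=\xi_{\tilde q}[\chi,G]\xi_{\tilde q}^*$, and $[\chi,G]$ is a pseudodifferential operator of order $-2s_i-1$. So $[\chi,K_{\tilde q}]$ is bounded from $H^{-\sigma_i}$ to $H^{\sigma_i+1}$, and moving one factor $\chi$ across $K_{\tilde q}$ costs at most $C\kappa^{-2r-1}$. Thus \eqref{eq:virial} yields
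\[
\sum_i\int\lform{\chi\Delta\tilde p_i}{K_{\tilde q}(\chi\Delta\tilde p_i)}dt\lesssim\kappa^{-2r-\eps}.
\]

By coercivity, $\|\chi\Delta\tilde p_i\|_{L^2H^{-\sigma_i}}\lesssim\kappa^{-r-\eps/2}$. Interpolating with the bound $\|\chi\Delta\tilde p_i\|_{L^2H^{\sigma_i}}\lesssim\kappa^{2\sigma_i-r}$ gives $\Delta p_i=O(\kappa^{\sigma_i-r-\eps/4})$. Together with (ii) and \eqref{eq:gain}, this proves $(I_{r+\eps/5})$.

It follows that $(I_r)$ and \eqref{eq:vmu} hold for all $r$. By \eqref{eq:total}, both $p_++p_-$ and its time derivative belong to every $\cH^b$. Taking the trace at $t=0$ proves Proposition \ref{prop:reg}.\qed

\section{Generic Initial Velocities}\label{sec:generic}

To apply Proposition \ref{prop:reg}, we must show that the twist is generically nonzero. We cannot do so by perturbing solutions, since these may not exist. We work instead with their Taylor coefficients at $t=0$.

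\subsection{Equations for the Velocities}
Parametrize the interface by side $+$, and put $v=\pt q$ and $w=w_-$. Then $W_j=\pt^jw$, and $\cV$ is identified with the space of all smooth pairs $(v,w)$. Let $K^\pm,\Gamma^\pm$ denote the maps $K^\sh,\Gamma^\sh$ or $K^\bg,\Gamma^\bg$, according to our labels, and define
\[
\mathcal R^i(q,v)=dK^i_q[v]\,p-K^i_q\,\Gamma^i(q,p),\qquad p=(K_q^i)^{-1}v .
\]
Differentiating the velocities in \eqref{eq:geo} gives $D_\pm v_\pm=\mathcal R^\pm(q,v_\pm)\pm K_q^\pm(\pi N)$. Subtract these two equations and use $v_-=v+dq\,w$. With a fixed smooth connection $\nabla$ on $M$, we find
\[
dq\,(\pt w+\nabla_ww)=S-(K_q^++K_q^-)(\pi N),
\]
where
\[
S=\mathcal R^-(q,v+dq\,w)-\mathcal R^+(q,v)-2\,dv\,w-\nabla^2q(w,w).
\]
The normal component gives $\pi=J_q^{-1}(N\cdot S)$. Hence $Z=(q,v,w)$ solves a closed system
\begin{equation}\label{eq:Z}
\pt Z=\mathcal G(Z)=\big(v,\ \mathcal A(Z),\ -\nabla_ww+\mathcal B(Z)\big),
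\end{equation}
in which $\mathcal A$ and $\mathcal B$ are quadratic in $(v,w)$.

Let $b\ge b_0=\max_j\sigma_j+1$ and $\HH^b=H^{b+2}\times H^{b+1}\times H^b$. By Lemma \ref{lem:equiv}, $S$ is smooth from $\HH^b$ to $H^b$, and the operators $K_q^\pm,J_q:H^{b-2\rho}\to H^b$ are smooth in $q\in H^{b+1}$. The operator $J_q$ is invertible between these spaces at $q_\init$, and hence nearby. So, for $q$ near $q_\init$, the maps $\mathcal A$ and $\mathcal B$ are smooth from $\HH^b$ to $H^b$, and $\mathcal G$ is smooth from $\HH^{b+1}$ to $\HH^b$.

Given $(v_0,w_0)\in\cV$, define $Z_j=(q_j,v_j,w_j)$ by
\[
Z_0=(q_\init,v_0,w_0),\qquad Z_{j+1}=\pt^j\Big|_{t=0}\mathcal G\Big(\sum_{a\le j}\frac{t^a}{a!}Z_a\Big).
\]
Each $Z_j$ is smooth on $M$ and is a continuous polynomial function on $\cV$. Suppose that a $C^{\ell-1}$ geodesic has this initial velocity. Since $\ell-1\ge m+b_0+3$, it is of class $C^m$ in time with values in $\HH^{b_0+1}$, so $\pt^jZ(0)=Z_j$ for $j\le m$. Its twist is therefore
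\[
\Theta(y_0)=\det(w_0,\dots,w_{m-1})(y_0).
\]
We use this formula to define $\Theta(y_0)$ on all of $\cV$.

\subsection{The Twist}

\begin{lemma}\label{lem:twist}
There is a point $y_0\in M_k$ such that $\Theta(y_0)\ne0$ on an open dense subset of $\cV$.
\end{lemma}

\begin{proof}
Fix a datum, and let $\delta$ denote differentiation with respect to $w_0$ in the direction of a smooth vector field $Y$. The mapping property of $\mathcal G$ gives, by induction, $\|\delta Z_j\|_{\HH^b}\le C\|Y\|_{b+j}$ for all $b\ge b_0$. The last component of \eqref{eq:Z} then gives $\|\delta w_{j+1}+\nabla_{w_0}\delta w_j\|_b\le C\|Y\|_{b+j}$. A second induction yields
\begin{equation}\label{eq:symbol}
\|\delta w_j-(-\nabla_{w_0})^jY\|_b\le C\|Y\|_{b+j-1}.
\end{equation}

A continuous polynomial that is not identically zero is nonzero on an open dense set. If the lemma fails, there is thus a least $j\le m-1$ such that $w_0\wedge\dots\wedge w_j$ vanishes on $M_k$ for all data. We have $j\ge1$, because $w_0$ is arbitrary. Choose a datum for which $\omega=w_0\wedge\dots\wedge w_{j-1}$ does not vanish identically on $M_k$. Applying $\delta$ to the identity $\omega\wedge w_j=0$ and using \eqref{eq:symbol}, we get
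\[
\|\omega\wedge(\nabla_{w_0})^jY\|_b\le C\|Y\|_{b+j-1}\quad\text{on }M_k .
\]
At a point where $\omega\ne0$ we have $w_0\ne0$. Since $j<m$, we can choose a function $\phi$ and a field $Y_0$ with $d\phi(w_0)\ne0$ and $\omega\wedge Y_0\ne0$ at that point. For $Y=\cos(\kappa\phi)Y_0$ and integer $b$, the left-hand side grows like $\kappa^{b+j}$, and the right-hand side is at most $C\kappa^{b+j-1}$. This is a contradiction.
\end{proof}

\subsection{Non-Existence}
We can now prove part (b) of Theorem \ref{th:main}. Fix $y_0$ as in Lemma \ref{lem:twist}. For an integer $L\ge1$, let $A_L\subset\cV$ be the set of velocities with $|\Theta(y_0)|\ge1/L$ that generate a sliding geodesic on $[0,1/L]$ with $C^\ell$ norm at most $L$. Every velocity that generates a $C^\ell$ geodesic lies in some $A_L$ or in the nowhere dense set $\{\Theta(y_0)=0\}$. It suffices to show that each $A_L$ is nowhere dense.

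By the Arzel\`a--Ascoli theorem, each element of the closure $\overline{A_L}$ generates a sliding geodesic with $C^{\ell-1}$ norm at most $L$. This geodesic is defined on an interval that depends only on $L$ and $q_\init$, chosen short enough for the limits to be embeddings. The lower bound on the twist also passes to the closure.

Suppose that $\overline{A_L}$ has an interior point, with momenta $(\alpha_0,\beta_0)$. For a smooth scalar density $a$, consider the momenta
\[
\big(\alpha_0+(a-\lambda)N,\ \beta_0+\lambda N\big),\qquad\lambda=J_{q_\init}^{-1}\big(N\cdot K^\sh_{q_\init}(aN)\big).
\]
The choice of $\lambda$ makes the two normal velocities equal. We have thus defined a continuous affine map from smooth densities to $\cV$, which sends a neighborhood of $a=0$ into $\overline{A_L}$. Along this family the tangential momenta are constant, and the total momentum is $\alpha_0+\beta_0+aN$. By Proposition \ref{prop:reg}, the densities $a$ of that neighborhood are bounded in $C^\infty$ near $y_0$. This is impossible. A neighborhood of zero in $C^\infty$ contains all smooth densities with small enough $C^j$ norm, for some $j$, and these are unbounded in $C^{j+1}$ on every open set. Theorem \ref{th:main} is proved.\qed

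\subsection{Remarks}

\subsubsection*{Gaussian kernels for the shapes}
Existence, uniqueness and continuous dependence of smooth solutions in (a) persist if some of the shapes have a Gaussian kernel, provided that the background has a Mat\'ern kernel and the other shapes satisfy the gap condition. The data are then smooth momenta whose normal velocities agree.

Indeed, on such a component $M_k$, label the shape $+$ and take $\rho=\sigma_n$ and $\sigma_+=\sigma_n+1$. The space $V_k$ embeds in every Sobolev space, so $q\mapsto\xi_q\in L(V_k,H^{\sigma_+})$ is smooth, and so is $K_q$. The operator $J_q$ remains coercive thanks to the background. In Section \ref{sec:global} we only lose the energy bound on $p_+$ over $M_k$. There, however, \eqref{eq:red} reads
\[
\pt p=-(du_k\circ q)^T(p-p_-)-\Gamma_--\Lie_wp_- .
\]
The energy bounds $du_k\circ q$ in $H^{\sigma_+}$, $w$ in $H^\rho$, and $p_-$ and $\Gamma_-$ in $H^{-\rho}$. Gronwall's lemma gives the missing bound on $p$ in $H^{-\sigma_+}$.

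\subsubsection*{Special geodesics}
The meagre set in (b) can contain velocities with nonzero slip. For one circle in the plane, consider the paths $x=R(t)e^{\mathrm i(y+\theta_1(t))}$ and $z=R(t)e^{\mathrm i(y+\theta_2(t))}$. By rotation invariance, \eqref{eq:geo} reduces on these paths to the geodesic equations of a Riemannian metric in $(R,\theta_1,\theta_2)$, which are locally solvable for all orders. When $|s_1-s_2|<1$, part (b) shows that arbitrarily small smooth perturbations of their initial velocities have no $C^\ell$ solution.

\section{Discussion}

For Mat\'ern kernels, Theorem \ref{th:main} gives a rule for designing sliding models. If geodesics are to be parametrized by their initial momenta, the order of each shape must differ from that of the background by at least one. Making the background cheaper, by lowering the weight of its energy or the width of its kernel, is not a substitute. The obstruction does not come from the multiplier, since $J_q$ is invertible on smooth shapes for all orders. It comes from the evolution of the interface.

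The theorem concerns the Cauchy problem in the continuum. It does not affect the existence of minimizers for the matching problem, and we have made no claim about their regularity. Part (b) leaves open the existence of solutions with less regularity than $C^\ell$, and our value of $\ell$ is not optimized. We have not treated a Gaussian background. Finally, the computation of Section \ref{sec:multi} suggests that, below the threshold, discrete shooting on a mesh of size $\delta$ amplifies errors at an exponential rate of order $\delta^{|s_k-s_n|-1}$. Proving this for a given scheme would require a separate analysis.

\begin{thebibliography}{99}

\bibitem{ATTY0} S.~Arguill\`ere, E.~Tr\'elat, A.~Trouv\'e and L.~Younes. Shape deformation analysis from the optimal control viewpoint. \emph{J. Math. Pures Appl.}, 104, 2015. arXiv:1401.0661.

\bibitem{ATTY} S.~Arguill\`ere, E.~Tr\'elat, A.~Trouv\'e and L.~Younes. Multiple shape registration using constrained optimal control. arXiv:1503.00758, 2015.

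\bibitem{BCD} H.~Bahouri, J.-Y.~Chemin and R.~Danchin. \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.

\bibitem{BLYS} L.~Bao, J.~Lu, S.~Ying and S.~Sommer. Sliding at first order: higher-order momentum distributions for discontinuous image registration. arXiv:2303.07744, 2023.

\bibitem{BXYS} L.~Bao, B.~Xiao, S.~Ying and S.~Sommer. A diffeomorphism groupoid and algebroid framework for discontinuous image registration. arXiv:2603.11806, 2026.

\bibitem{BT} C.~Bardos and E.~S.~Titi. Loss of smoothness and energy conserving rough weak solutions for the 3d Euler equations. arXiv:0906.2029, 2009.

\bibitem{BEK} M.~Bauer, J.~Escher and B.~Kolev. Local and global well-posedness of the fractional order EPDiff equation on $\R^d$. \emph{J. Differential Equations}, 258, 2015. Numbering as in arXiv:1411.4081.

\bibitem{Bony} J.-M.~Bony. Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 14, 1981.

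\bibitem{Bru} M.~Bruveris. Regularity of maps between Sobolev spaces. \emph{Ann. Global Anal. Geom.}, 52, 2017. arXiv:1602.06558.

\bibitem{BV} M.~Bruveris and F.-X.~Vialard. On completeness of groups of diffeomorphisms. \emph{J. Eur. Math. Soc.}, 19, 2017. Numbering as in arXiv:1403.2089.

\bibitem{Ebin} D.~G.~Ebin. Ill-posedness of the Rayleigh--Taylor and Helmholtz problems for incompressible fluids. \emph{Comm. Partial Differential Equations}, 13, 1988.

\bibitem{EM} D.~G.~Ebin and J.~Marsden. Groups of diffeomorphisms and the motion of an incompressible fluid. \emph{Ann. of Math.}, 92, 1970.

\bibitem{Hor} L.~H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Math.}, 119, 1967.

\bibitem{IKT} H.~Inci, T.~Kappeler and P.~Topalov. On the regularity of the composition of diffeomorphisms. \emph{Mem. Amer. Math. Soc.}, 226, 2013.

\bibitem{IK} A.~Izosimov and B.~Khesin. Vortex sheets and diffeomorphism groupoids. \emph{Adv. Math.}, 338, 2018. arXiv:1705.01603.

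\bibitem{Kohn} J.~J.~Kohn. Pseudo-differential operators and hypoellipticity. \emph{Proc. Sympos. Pure Math.}, 23, 1973.

\bibitem{Lebeau} G.~Lebeau. R\'egularit\'e du probl\`eme de Kelvin--Helmholtz pour l'\'equation d'Euler 2d. \emph{ESAIM Control Optim. Calc. Var.}, 8, 2002.

\bibitem{MTY} M.~I.~Miller, A.~Trouv\'e and L.~Younes. Geodesic shooting for computational anatomy. \emph{J. Math. Imaging Vision}, 24, 2006.

\bibitem{Risser} L.~Risser, F.-X.~Vialard, H.~Y.~Baluwala and J.~A.~Schnabel. Piecewise-diffeomorphic image registration: application to the motion estimation between 3D CT lung images with sliding conditions. \emph{Med. Image Anal.}, 17, 2013.

\bibitem{Wu} S.~Wu. Mathematical analysis of vortex sheets. \emph{Comm. Pure Appl. Math.}, 59, 2006.

\end{thebibliography}

\end{document}
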